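# Exact Semidefinite Recovery of Power Flows with Few Line Meters, Given Voltage Magnitudes and Active Injections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Madani and Lavaei proved that a semidefinite program (SDP) with a fixed linear objective recovers the state of an $n$-bus network from all voltage magnitudes and the active flows on a spanning tree, under line angle conditions. We extend their theorem to placements in which active injections replace some or all of the flows, under an explicit condition on the angles of the unmetered lines.

Suppose that all magnitudes and active injections are measured, the lines are inductive with bounded R/X ratios, and the real bus angles differ by at most $\delta$ across each line. With no line meter, recovery holds on every topology for $\delta$ up to $(1-o(1))\big(12\pi/((1+\kappa^2)n)\big)^{1/3}$ if all ratios equal $\kappa$, and up to order $1/n$ otherwise. The first bound is asymptotically sharp among all Hermitian objectives if $\kappa=0$, and among objectives supported on the lines if $\kappa>0$. The order $1/n$ is optimal among all Hermitian objectives. Optimality is in the worst case over networks and voltage magnitudes. For bounded degree and treewidth and small $\delta$, the worst-case number of line meters needed is $\Theta(n\delta^3)$ for lossless networks and $\Theta(n\delta)$ for mixed ratios.

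## Outline

- Model, problem and earlier work
- Power flow (PF) analysis
  - Exact recovery from flows and injections
  - Optimal angle ranges and meter counts
- Power system state estimation (PSSE)
- Summary

## 1. Context

Convex state estimators are attractive because they need no initial guess. The exact recovery theorem of [Zhang-Madani-Lavaei'18] justifies one such estimator, but it requires $n-1$ line meters. Injection readings may be added to those meters, yet the theorem does not let them replace any. This paper determines how far that replacement can go.

## 2. System Modeling

The grid is a connected simple graph $\mathcal G=(\mathcal N,\mathcal L)$ with $n$ buses. Line $\{s,t\}$ has admittance $y_{st}=g_{st}-\mathrm jb_{st}\ne0$. The line is *inductive* if $b_{st}>0$ and $g_{st}\ge0$, and its R/X ratio is then $\kappa_{st}=g_{st}/b_{st}$.

The state $\mathbf v\in\mathbb C^n$ has nonzero entries, and $\theta_{st}=\angle(v_s\bar v_t)$. Active flows and injections are linear in $\mathbf X=\mathbf v\mathbf v^*$:

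$$
p_{st}=g_{st}X_{ss}-g_{st}\operatorname{Re}X_{st}+b_{st}\operatorname{Im}X_{st},\qquad p_k=\sum_{t\sim k}p_{kt}.
$$

The Hermitian matrices representing $p_{st}$ and $p_{ts}$ have $(s,t)$ entries $-y_{st}/2$ and $-\bar y_{st}/2$. The derivative of $p_{st}$ with respect to $\angle v_s$ is

$$
a_{st}=\operatorname{Im}(v_s\bar v_t\bar y_{st})=|v_s||v_t|(b_{st}\cos\theta_{st}+g_{st}\sin\theta_{st}).
$$

For $0<\delta<\pi/2$, let $\mathcal V_\delta$ be the set of states that have real bus angles $\vartheta_k$ with $|\vartheta_s-\vartheta_t|\le\delta$ on every line. Their line angles sum to zero around each cycle. Their magnitudes are unrestricted.

## 3. Problem Statement

The readings are $z_j=\operatorname{Tr}(\mathbf M_j\mathbf v\mathbf v^*)+\eta_j$ for $j\in\mathcal M$. In the PF problem $\boldsymbol\eta=\mathbf 0$, and the relaxation is

$$
\min_{\mathbf X\succeq\mathbf 0}\ \operatorname{Tr}(\mathbf M_0\mathbf X)\quad\text{subject to}\quad \operatorname{Tr}(\mathbf M_j\mathbf X)=z_j,\ j\in\mathcal M. \tag{1}
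$$

It *recovers* $\mathbf v$ if $\mathbf v\mathbf v^*$ is its only minimizer. The Hermitian matrix $\mathbf M_0$ may depend on the network and the meter placement, but not on the readings.

## 4. Related Work

**PF analysis**

- [Zhang-Madani-Lavaei'18] proves the spanning tree theorem. We use its dual certificate framework.
- [Madani-Lavaei-Baldick'19] proves recovery from nodal data near the flat profile. It allows buses with unmeasured magnitude, which we do not. To our knowledge, the optimal dependence of the recovery region on network size has not been published.
- Relaxations of optimal power flow have been analyzed on trees, lossless cycles and networks built from triangles [Zhang-Tse'13], [Madani-Sojoudi-Lavaei'15].
- Lossless active power flow can be solved, without size restrictions, by convex programs with *nonlinear* objectives [Hartmann et al'24], [Chertkov'26]. Iterations within a winding cell appear in [Jafarpour et al'22] and, with losses, in [Delabays-Jafarpour-Bullo'22]. Our impossibility results concern (1) and do not apply to these methods.

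**PSSE**

- Semidefinite relaxation was introduced in [Zhu-Giannakis'11]. Error bounds for penalized versions appear in [Zhang-Madani-Lavaei'18] and [Madani-Lavaei-Baldick'19].
- [Guzel-McRae-Zhang'26] proves spectral recovery of angles from known magnitudes and *paired* active and reactive readings. We use no reactive readings.

**Contributions**

- A recovery theorem for mixed placements that contains the spanning tree theorem.
- Explicit angle ranges and meter counts, with matching impossibility results.

Lemma 1 is a tool, and we claim no priority for it. It adapts the cycle decomposition and isoperimetric argument used for Markov chains in [Ohga-Ito-Kolchinsky'23].

## 5. Motivating Example

Consider a ring of $n\ge5$ identical lossless lines, with magnitudes and injections measured. Adding a common amount to all flows around the ring changes no injection, so the angles cannot be read off line by line.

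The states $v_k=1$ and $u_k=e^{2\pi\mathrm jk/n}$ even have the same readings, and both have all line angles below $90^\circ$. A condition on cycles is therefore unavoidable. The objective must prefer the true state to every competitor that winds around the ring.

## 6. Semidefinite Relaxation

All values $|v_k|^2$ are measured. In addition, select:

- a set $\mathcal L_f$ of lines $(s,t)$, oriented so that $p_{st}$ is measured;
- a set $\mathcal N_p$ of buses at which $p_k$ is measured.

Further measurements of any type may be present.

Call a line *coupled* if it has an end in $\mathcal N_p$. Let $\mathcal L_p$ consist of the coupled lines outside $\mathcal L_f$, and put $\mathcal G_p=(\mathcal N,\mathcal L_p)$. Choose the objective so that

$$
M_{0;st}=-c_{st}/2\ \text{ with }c_{st}>0\ \text{ on coupled lines},\qquad
\operatorname{Im}(M_{0;st}\bar y_{st})<0\ \text{ on the other lines of }\mathcal L_f. \tag{2}
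$$

Its remaining off-diagonal entries vanish, and its diagonal is arbitrary.

On the interval $\{|\theta|<\pi/2,\ \kappa|\tan\theta|<1\}$, define

$$
\psi_\kappa(\theta)=\kappa^{-1}\operatorname{artanh}(\kappa\tan\theta),\qquad \psi_0(\theta)=\tan\theta .
$$

Then $\psi_\kappa'(\theta)=(\cos^2\theta-\kappa^2\sin^2\theta)^{-1}\ge1$. Below, paths and cycles are simple and oriented, and an empty maximum is zero.

**Assumptions**

**B1) Placement.** The graph $(\mathcal N,\mathcal L_f\cup\mathcal L_p)$ is connected. Each component of $\mathcal G_p$ has at most one bus outside $\mathcal N_p$. Coupled lines are inductive.

**B2) Line angles.** We have $a_{st}>0$ on $\mathcal L_f$, and $a_{st},a_{ts}>0$ on $\mathcal L_p$.

**B3) Unmetered lines.** One of the following holds with $\Gamma<\pi$.

(a) For some $\varepsilon\ge0$, all coupled lines satisfy $g_{st}=\varepsilon c_{st}$. With $r_{st}=c_{st}/b_{st}$, set

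$$
\Gamma=\max_{C\text{ cycle of }\mathcal G_p}\frac{\big|\sum_{(s,t)\in C}r_{st}\psi_{\kappa_{st}}(\theta_{st})\big|}{\min_{(s,t)\in C}r_{st}} .
$$

(b) All coupled lines satisfy $c_{st}=b_{st}$ and $\kappa_{st}\le\bar\kappa$. Let $S$ and $K$ be the maxima of $|\sum\tan\theta_{st}|$ and of $\sum\kappa_{st}|\tan\theta_{st}|$ over the paths and cycles of $\mathcal G_p$. Require $2K+2\bar\kappa S<1$, and set

$$
\Gamma=\frac{S}{1-2K-2\bar\kappa S}.
$$

Case (a) allows $c=g$ when all coupled lines are lossy, and $c=b$ when they share one ratio. Case (b) allows any mixture of lossy and lossless lines.

## 7. Exact Recovery

> **Theorem 1.** Under B1–B3, the SDP (1) with objective (2) recovers $\mathbf v$. Moreover, there are multipliers $\hat{\boldsymbol\mu}$ for which $\mathbf H=\mathbf M_0+\sum_j\hat\mu_j\mathbf M_j$ satisfies $\mathbf H\mathbf v=\mathbf 0$, has off-diagonal support exactly $\mathcal L_f\cup\mathcal L_p$, and obeys
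> $$
> \mathbf x^*\mathbf H\mathbf x\ge\Big(1-\frac\Gamma\pi\Big)\sum_{\{s,t\}}|H_{st}||v_s||v_t|\left|\frac{x_s}{v_s}-\frac{x_t}{v_t}\right|^2\quad\text{for all }\mathbf x\in\mathbb C^n. \tag{3}
> $$

If $\mathcal N_p=\emptyset$, then B3 is vacuous and B1 says that $\mathcal L_f$ contains a spanning tree. Conditions (2) and B2 are then the first two angle conditions of [Zhang-Madani-Lavaei'18]. Their theorem is thus a special case, and its third angle condition is not needed.

At the other extreme, take $\mathcal L_f=\emptyset$ and let $\mathcal N_p$ omit one bus. This uses $2n-1$ readings, all of them nodal.

> **Corollary 1.** Assume B1, let all lines be inductive, and take $M_{0;st}=-b_{st}/2$ on $\mathcal L_f\cup\mathcal L_p$. Then (1) recovers every state in $\mathcal V_\delta$ in each of the following cases.
>
> (i) All ratios equal $\kappa$, the cycles of $\mathcal G_p$ have at most $\ell$ lines, $\kappa\tan\delta<1$, and
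> $$
> \ell\Big(\psi_\kappa(\delta)-\delta-\tfrac{1+\kappa^2}{4}\delta^3\Big)<\pi. \tag{4}
> $$
>
> (ii) All ratios are at most $\bar\kappa$, the components of $\mathcal G_p$ have at most $N$ buses, and $N\tan\delta<\pi/(1+4\pi\bar\kappa)$.

*Proof.* In both cases $\kappa_{st}\tan\delta<1$ on every line, which gives B2.

For (i), write $\psi_\kappa(\theta)=\theta+\frac{1+\kappa^2}3\theta^3+R(\theta)$. The odd power series $R$ has nonnegative coefficients, so $|R(\theta)|\le R(\delta)$ for $|\theta|\le\delta$. On the same interval, $|\theta^3-\frac34\delta^2\theta|\le\delta^3/4$. Linear terms sum to zero around a cycle. Hence the quantity $\Gamma$ of B3(a) is at most $\ell\big(\frac{1+\kappa^2}{12}\delta^3+R(\delta)\big)$, which is the left side of (4).

For (ii), substitute $S\le N\tan\delta$ and $K\le\bar\kappa N\tan\delta$ into B3(b). ∎

Since $R(\delta)=O(\delta^5)$, condition (4) holds for $\delta$ up to $(1-o(1))\delta_\kappa(\ell)$ as $\ell\to\infty$, where

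$$
\delta_\kappa(\ell)=\left(\frac{12\pi}{(1+\kappa^2)\ell}\right)^{1/3}.
$$

For lossless networks, (4) gives the following ranges for all susceptances and magnitudes.

| Longest unmetered cycle | 10 | 100 | 1,000 | 10,000 |
|---|---|---|---|---|
| Guaranteed $\delta$ | $57^\circ$ | $34^\circ$ | $18^\circ$ | $8^\circ$ |

## 8. Proof of Theorem 1

### A positivity criterion

**Lemma 1.** Let $\mathbf H$ be Hermitian with $\mathbf H\mathbf v=\mathbf 0$. For each nonzero off-diagonal entry, suppose that

$$
w_{st}:=-\bar v_sH_{st}v_t=|w_{st}|e^{\mathrm j\gamma_{st}}\quad\text{with }|\gamma_{st}|<\pi .
$$

Call a cycle *positive* if $\gamma_{st}>0$ on all its arcs. If $0\le\Gamma<\pi$ and $\sum_C\gamma_{st}\le\Gamma$ on every positive cycle $C$, then (3) holds.

*Proof.* For $0<\gamma<\pi$, put $Q_\gamma(x,y)=\cot\gamma\,|x-y|^2+2\operatorname{Im}(\bar xy)$. Let $\alpha,\beta>0$ with $\alpha+\beta<\pi$, and set $A=\cot\alpha$, $B=\cot\beta$. Then $A+B>0$ and $\cot(\alpha+\beta)=(AB-1)/(A+B)$. Expansion gives

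$$
Q_\alpha(x,y)+Q_\beta(y,z)-Q_{\alpha+\beta}(x,z)=\frac{|(A-\mathrm j)(y-x)-(B+\mathrm j)(z-y)|^2}{A+B}\ge0 .
$$

Consider a closed sequence $\xi_1,\dots,\xi_q,\xi_{q+1}=\xi_1$ and positive angles $\gamma_1,\dots,\gamma_q$ with sum at most $\pi$. Merging the first $q-1$ terms yields

$$
\sum_{i=1}^qQ_{\gamma_i}(\xi_i,\xi_{i+1})\ge\big(\cot(\gamma_1+\dots+\gamma_{q-1})+\cot\gamma_q\big)|\xi_1-\xi_q|^2\ge0. \tag{5}
$$

Now put $F_{st}=\operatorname{Im}w_{st}=-F_{ts}$ and $\xi_k=x_k/v_k$. The equation $\mathbf H\mathbf v=\mathbf 0$ reads

$$
H_{ss}|v_s|^2=\sum_t\operatorname{Re}w_{st},\qquad \sum_tF_{st}=0. \tag{6}
$$

Consequently,

$$
\mathbf x^*\mathbf H\mathbf x=\sum_{\{s,t\}}\Big(\operatorname{Re}w_{st}\,|\xi_s-\xi_t|^2+2F_{st}\operatorname{Im}(\bar\xi_s\xi_t)\Big). \tag{7}
$$

An edge with $\gamma_{st}=0$ contributes $|w_{st}||\xi_s-\xi_t|^2$. Orient every other edge so that $\gamma_{st}>0$. It then contributes $F_{st}Q_{\gamma_{st}}(\xi_s,\xi_t)$, with $F_{st}>0$.

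By (6), $F$ is a circulation on these arcs, so it is a positive combination of unit flows around positive cycles. In particular, each such arc has $0<\gamma_{st}<\Gamma$. Put $\gamma'_{st}=\pi\gamma_{st}/\Gamma$. Applying (5) to each cycle of the decomposition gives $\sum F_{st}Q_{\gamma'_{st}}(\xi_s,\xi_t)\ge0$.

What remains of each arc's contribution is $|\xi_s-\xi_t|^2$ times

$$
F_{st}(\cot\gamma_{st}-\cot\gamma'_{st})=|w_{st}|\frac{\sin((1-\Gamma/\pi)\gamma'_{st})}{\sin\gamma'_{st}}\ge\Big(1-\frac\Gamma\pi\Big)|w_{st}|,
$$

by concavity of sine on $[0,\pi]$. ∎

### Step 1: Injection multipliers

Choose a root in each component of $\mathcal G_p$, taking the bus outside $\mathcal N_p$ if there is one. Give $p_k$ a multiplier $\mu_k$, with $\mu_k=0$ at the roots. By B1, this uses only measured injections. Additional measurements receive multiplier zero.

On a line of $\mathcal L_p$,

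$$
-2H_{st}=D_{st}+\mathrm jb_{st}(\mu_t-\mu_s),\qquad D_{st}=c_{st}+g_{st}(\mu_s+\mu_t),
$$

and therefore

$$
2F_{st}=a_{ts}\mu_t-a_{st}\mu_s-c_{st}|v_s||v_t|\sin\theta_{st}. \tag{8}
$$

On each component, the map $\mu\mapsto\big(\sum_t(a_{ts}\mu_t-a_{st}\mu_s)\big)_s$ is the transposed generator of an irreducible Markov chain, by B2. Its kernel is spanned by a strictly positive vector, and its range consists of the vectors with zero sum. The last term of (8) is antisymmetric in $s,t$. Hence there is a unique $\mu$, vanishing at the roots, that makes $F$ a circulation on $\mathcal G_p$.

We claim that

$$
c_{st}+2g_{st}\mu_k>0\quad\text{for both ends }k\text{ of every coupled line}. \tag{9}
$$

Given (9), we have $D_{st}>0$. By B2, the angle $\theta_{st}$ of a line in $\mathcal L_p$ lies in the domain of $\psi_{\kappa_{st}}$. Thus, on $\mathcal L_p$,

$$
\gamma_{st}=\alpha_{st}-\theta_{st}\in(-\pi,\pi),\qquad \alpha_{st}=\arctan\frac{b_{st}(\mu_t-\mu_s)}{D_{st}} .
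$$

The next two steps prove (9) and bound the sums of $\gamma_{st}$ on positive cycles.

### Step 2: Case B3(a)

If $\varepsilon=0$, then (9) is immediate, and $r_{st}\tan\alpha_{st}=\mu_t-\mu_s$. Put $U_k=\mu_k$.

If $\varepsilon>0$, put $\phi_k=1+2\varepsilon\mu_k$. Equation (8) becomes $4\varepsilon F_{st}=a_{ts}\phi_t-a_{st}\phi_s$. So on each component $\phi$ belongs to the kernel above, and it equals one at the root. Hence $\phi>0$, which proves (9). Moreover,

$$
\kappa_{st}\tan\alpha_{st}=\frac{\phi_t-\phi_s}{\phi_t+\phi_s}\in(-1,1).
$$

Put $U_k=(2\varepsilon)^{-1}\log\phi_k$.

In both situations $r_{st}\psi_{\kappa_{st}}(\alpha_{st})=U_t-U_s$, which sums to zero around a cycle. Since $\psi_\kappa'\ge1$, every positive cycle $C$ of $\mathcal G_p$ satisfies

$$
\Big(\min_Cr_{st}\Big)\sum_C\gamma_{st}\le\sum_Cr_{st}\big(\psi_{\kappa_{st}}(\alpha_{st})-\psi_{\kappa_{st}}(\theta_{st})\big)=-\sum_Cr_{st}\psi_{\kappa_{st}}(\theta_{st}).
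$$

Therefore $\sum_C\gamma_{st}\le\Gamma$.

### Step 3: Case B3(b)

Here $F_{st}$ is a positive multiple of

$$
G_{st}=\mu_t-\mu_s-\big(1+\kappa_{st}(\mu_s+\mu_t)\big)\tan\theta_{st}.
$$

The net flow out of a nonempty proper subset of a component is zero, so some arc leaving it has $G_{st}\ge0$. Each bus of a component can thus be reached from any other along a path on which $G_{st}\ge0$.

Let $\bar\mu=\max_k|\mu_k|$. Summing $G_{st}\geq0$ along such paths, from the root to $k$ and from $k$ to the root, gives $|\mu_k|\le S+2K\bar\mu$. Hence $\bar\mu\le S_0:=S/(1-2K)$. By assumption $2\bar\kappa S_0<1$, which proves (9).

Around any cycle, $\sum_CG_{st}\le S+2KS_0=S_0$. On a positive cycle every $G_{st}$ is positive, so

$$
\sum_C\gamma_{st}\le\sum_C(\tan\alpha_{st}-\tan\theta_{st})=\sum_C\frac{G_{st}}{1+\kappa_{st}(\mu_s+\mu_t)}\le\frac{S_0}{1-2\bar\kappa S_0}=\Gamma .
$$

### Step 4: Completing the certificate

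For $(s,t)\in\mathcal L_f$, let $\nu$ be the multiplier of $p_{st}$. Then

$$
H_{st}=M_{0;st}-\tfrac12(\mu_s+\nu)y_{st}-\tfrac12\mu_t\bar y_{st}.
$$

As $\nu$ ranges over $\mathbb R$, this entry takes every value satisfying

$$
\operatorname{Im}(H_{st}\bar y_{st})=-e_{st},\qquad e_{st}:=-\operatorname{Im}(M_{0;st}\bar y_{st})+\mu_tg_{st}b_{st}.
$$

On a coupled line, $e_{st}=b_{st}(c_{st}+2g_{st}\mu_t)/2>0$ by (9). On any other line $\mu_t=0$, and $e_{st}>0$ by (2). We may therefore choose $H_{st}=-(e_{st}/a_{st})v_s\bar v_t$. This entry is nonzero and has $\gamma_{st}=0$.

Finally, choose the magnitude multipliers to satisfy the first equation of (6). Then $\mathbf H\mathbf v=\mathbf 0$. All positive cycles lie in $\mathcal G_p$, so Lemma 1 gives (3). By connectivity, $\mathbf H\succeq\mathbf 0$ has kernel $\mathbb C\mathbf v$.

Every feasible $\mathbf X$ satisfies

$$
\operatorname{Tr}(\mathbf M_0\mathbf X)-\mathbf v^*\mathbf M_0\mathbf v=\operatorname{Tr}(\mathbf H\mathbf X)\ge0 .
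$$

Equality forces $\mathbf X$ to be a multiple of $\mathbf v\mathbf v^*$, and the magnitude readings make the multiple one. ∎

## 9. Limits of Linear Objectives

> **Theorem 2.** Consider an $n$-bus ring with all $b_{st}=1$, whose measurements are all magnitudes and all active injections. Fix $A>1$ and $\kappa>0$, and let $n$ be a sufficiently large multiple of $24$.
>
> (i) If the ring is lossless, no Hermitian $\mathbf M_0$ recovers all of $\mathcal V_\delta$ for $\delta=A\delta_0(n)$.
>
> (ii) If all ratios equal $\kappa$, no $\mathbf M_0$ supported on the diagonal and the lines recovers all of $\mathcal V_\delta$ for $\delta=A\delta_\kappa(n)$.
>
> (iii) If the ratios alternate between $0$ and $\kappa$, no Hermitian $\mathbf M_0$ recovers all of $\mathcal V_\delta$ for $\delta=C_\kappa/n$, where $C_\kappa$ depends only on $\kappa$.

The competing feasible points constructed below have rank one. The failure therefore persists if the constraint $\operatorname{rank}\mathbf X=1$ is restored.

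## 10. Proof of Theorem 2

Line $i$ joins bus $i$ to bus $i+1$ modulo $n$ and has ratio $\kappa_i$. Call $\mathbf u$ a *twin* of $\mathbf v$ if it has the same readings and $\mathbf u\mathbf u^*\ne\mathbf v\mathbf v^*$. Recovery of all of $\mathcal V_\delta$ implies

$$
\mathbf u^*\mathbf M_0\mathbf u-\mathbf v^*\mathbf M_0\mathbf v>0\quad\text{for every }\mathbf v\in\mathcal V_\delta\text{ and every twin }\mathbf u. \tag{10}
$$

The matrices satisfying (10) form a convex set. This set is invariant under the rotations and reflections of the ring that preserve the ratios. By averaging, we may assume that $\mathbf M_0$ is invariant too. Averaging preserves support on the lines.

The off-diagonal part of $\mathbf x^*\mathbf M_0\mathbf x$ has the form

$$
\sum_{\{k,l\}}|x_k||x_l|\big(-c_{kl}\cos\theta_{kl}+d_{kl}\sin\theta_{kl}\big),\qquad \theta_{kl}=\angle(x_k\bar x_l),
$$

with real coefficients $c_{kl}=c_{lk}$ and $d_{kl}=-d_{lk}$. If a symmetry exchanges $k$ and $l$, then $d_{kl}=0$.

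### Step 1: Entries between distant buses vanish

On a lossless line, the *flip* $\theta\mapsto\pi-\theta$ preserves both end flows, whatever the magnitudes. To isolate a pair $\{k,l\}$ in (10), give these two buses magnitude one and let all other magnitudes tend to zero.

Suppose that each of the two arcs between $k$ and $l$ contains a lossless line. Start from zero angles and flip one such line in each arc. This gives a twin with $\theta_{kl}=\pi$, so $c_{kl}\ge0$.

Suppose next that each arc contains two lossless lines and a third line. Let $|\Theta|,|\Theta'|\le\delta$. Going around the ring from $k$, give these three lines of the first arc the angles $(\Theta-\Theta')/2$, $0$ and $(\Theta+\Theta')/2$. Use the opposite angles on the second arc, and zero elsewhere. This state lies in $\mathcal V_\delta$.

Flipping the four chosen lossless lines gives a twin in which $\theta_{kl}$ changes from $\Theta$ to $\Theta'$. Since $\Theta$ and $\Theta'$ are arbitrary, the function $-c_{kl}\cos\Theta+d_{kl}\sin\Theta$ is constant on $[-\delta,\delta]$. Hence $c_{kl}=d_{kl}=0$.

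### Step 2: Twins that wind

Take small angles $m_i$ and put $\tau_i^\pm=\cos m_i\pm\kappa_i\sin m_i>0$. Suppose that

$$
\sum_im_i=\pi,\qquad \prod_i\tau_i^-/\tau_i^+=1. \tag{11}
$$

Define $\omega_i=(\tau_i^+)^{-1}\prod_{l<i}\tau_l^-/\tau_l^+$. In each application below, the $\omega_i$ lie between positive constants independent of $n$. By continuity, there is then $h>0$ of order $1/n$ such that the angles $s_i=\arcsin(h\omega_i)$ sum to $\pi$.

Let $\mathbf v$ have line angles $m_i-s_i$, which sum to zero. Let $\mathbf u$ have line angles $m_i+s_i$, which sum to $2\pi$. Give both the same magnitudes, alternating between $1$ and some $t>0$.

Passing from $\mathbf v$ to $\mathbf u$ changes $p_{i,i+1}$ by $2t\tau_i^+\sin s_i$ and $p_{i+1,i}$ by $-2t\tau_i^-\sin s_i$. The identity $\tau_{i+1}^+\omega_{i+1}=\tau_i^-\omega_i$ holds cyclically by (11), so $\mathbf u$ is a twin of $\mathbf v$.

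For an arc $I$, write $m_I$ and $s_I$ for the sums over its lines. The cosine and sine of its total angle change by

$$
-2\sin m_I\sin s_I\qquad\text{and}\qquad 2\cos m_I\sin s_I. \tag{12}
$$

### Step 3: Part (i)

By symmetry and Step 1, the only off-diagonal coefficients are $c_1\ge0$ and $c_2\ge0$, for pairs at distance one and two.

Fix $1<A'<A$ and put $\alpha=A'\delta_0(n)$, so that $n\alpha^3=12\pi A'^3$. Take $m_i=\pi/n+\alpha\chi_i$, where $\chi$ is periodic with mean zero and $|\chi_i|\le1$. Then (11) holds and $\omega_i=\sec m_i$. Also $|m_i-s_i|\le\alpha+O(1/n)\le\delta$, so $\mathbf v\in\mathcal V_\delta$.

If $c_2=0$, use $t=1$ and the pattern $\chi=(-1,\frac12,\frac12)$. By (12), the objective changes by

$$
2c_1h\sum_i\tan m_i=2c_1h\Big(\pi-\frac{n\alpha^3}{12}+o(1)\Big)\le0,
$$

contradicting (10).

If $c_2>0$, give the odd buses magnitude one, let $t\to0$, and use $\chi=(1,1,-1,0,-1,0)$. The change in the objective tends to

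$$
2c_2\sum_{i\text{ odd}}\sin(m_i+m_{i+1})\sin(s_i+s_{i+1}).
$$

Here $\sin(s_i+s_{i+1})=h(\sec m_i+\sec m_{i+1})+O(h^3)$. For $x,y=O(\alpha)$,

$$
\sin(x+y)(\sec x+\sec y)=2(x+y)+\tfrac12(x+y)(x^2+y^2)-\tfrac13(x+y)^3+O(\alpha^5).
$$

The cubic part equals $-\frac23$ at $(1,1)$ and $-\frac16$ at $(-1,0)$. The limit is therefore

$$
2c_2h\Big(2\pi-\frac{n\alpha^3}{6}+o(1)\Big)<0,
$$

which contradicts (10) for small $t$.

### Step 4: Part (ii)

After averaging, the off-diagonal objective is a multiple of $\sum_i\operatorname{Re}X_{i,i+1}$. The readings determine this sum, because

$$
\sum_kp_k=2\kappa\sum_kX_{kk}-2\kappa\sum_i\operatorname{Re}X_{i,i+1}.
$$

So any twin of a state in $\mathcal V_\delta$ contradicts (10).

Fix $1<A'<A$, and take $m_i=\pi/n+\alpha\chi_i$ with $\chi=(-1,\frac12,\frac12)$. Uniformly for $0\le\alpha\le A'\delta_\kappa(n)$,

$$
\frac1{2\kappa}\sum_i\log\frac{\tau_i^+}{\tau_i^-}=\sum_i\psi_\kappa(m_i)=\pi-\frac{(1+\kappa^2)n\alpha^3}{12}+o(1).
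$$

This expression changes sign on the interval, so (11) holds for some $\alpha$ in it. The product over each period is then one, which gives $\omega_i=1+o(1)$. Step 2 supplies a state in $\mathcal V_\delta$ and its twin.

### Step 5: Part (iii)

Let the odd lines be lossless. The symmetries are the even rotations and the reflections through midpoints of lines. By symmetry and Step 1, only the following terms remain.

| Arc between the two buses | Coefficients |
|---|---|
| one even line | $c_0\in\mathbb R$ |
| one odd line | $c_1\ge0$ |
| two lines | $c_2\ge0$, and $d_{k,k+2}=(-1)^kd$ |
| even, odd and even lines | $c_3\ge0$ |

Write $n=8J$ and split the ring into four consecutive quarters, each with $J$ odd and $J$ even lines. Set $m_i=0$, except that $m_i$ equals

- $1/(\kappa J)$ on the even lines of the first quarter;
- $2\pi/J$ on the odd lines of the second;
- $-1/(\kappa J)$ on the even lines of the third;
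- $-\pi/J$ on the odd lines of the fourth.

Then (11) holds exactly. Moreover $\omega_i=e^{-2Y_i}+O(1/n)$, where $Y_i=\kappa\sum_{l<i,\ l\text{ even}}m_l\in[0,1]$. All line angles of $\mathbf v$ are thus at most $C_\kappa/n$ in absolute value, for a suitable $C_\kappa$.

The first and third quarters give Riemann sums of the same integral with opposite signs. In the second quarter $Y_i=1$, and in the fourth $Y_i=0$. Hence

$$
\sum_{i\text{ even}}m_i\omega_i=o(1),\qquad \sum_{i\text{ odd}}m_i\omega_i=\pi(2e^{-2}-1)+o(1).
$$

Let $I$ run over the even translates of an arc with $q\le3$ lines, exactly one of them odd. Neighboring $\omega_i$ differ by $O(1/n)$, and $\sum_i|m_i|=O(1)$. Therefore

$$
\sum_I\sin m_I\sin s_I=qh\big(\pi(2e^{-2}-1)+o(1)\big)<0. \tag{13}
$$

If $(c_2,d)\ne(0,0)$, give magnitude one to a parity class of buses on which $d_{k,k+2}=-|d|$, and let $t\to0$. By (12) and (13), the change in the objective tends to

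$$
2c_2\sum_I\sin m_I\sin s_I-2|d|\sum_I\cos m_I\sin s_I<0 .
$$

If $(c_2,d)=(0,0)$, take $t=1$. The $c_0$ term does not change, since the magnitudes and the sum of the injections determine it. By (13), the $c_1$ and $c_3$ terms do not increase. Both cases contradict (10). ∎

For objectives supported on the lines, unit magnitudes suffice throughout. In that case only the inequality $c_1\ge0$ is needed from Step 1, and it follows by flipping two lossless lines of the flat state.

## 11. Number of Line Meters

> **Corollary 2.** Let all magnitudes and active injections be measured, and let all lines be inductive with ratios at most $\bar\kappa>0$. There are constants $C,c>0$, depending only on $\bar\kappa$, such that the following holds for all sufficiently small $\delta$.
>
> (i) On a network of maximum degree $\Delta$ and treewidth $w$, active flow meters on at most $C\Delta(w+1)n\delta$ lines suffice for (1) to recover all of $\mathcal V_\delta$. If all ratios are equal, $C\Delta(w+1)n\delta^3$ lines suffice.
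>
> (ii) Suppose that the only further measurements are active line flows. There are arbitrarily large networks with $\Delta=3$ and $w=2$ on which recovery of all of $\mathcal V_\delta$ requires at least $cn\delta$ metered lines, for every Hermitian $\mathbf M_0$. There are also such lossless networks that require $cn\delta^3$.

*Proof.* For (i), use the standard separator procedure with an integer $N\ge1$. Root a tree decomposition, and find a lowest node whose subtree contains more than $N$ remaining buses. Meter all lines at the remaining buses of its bag. The buses of this subtree now lie in unmetered components of size at most $N$. Discard them and repeat, until at most $N$ buses remain.

There are at most $n/N$ rounds, each using at most $\Delta(w+1)$ meters. Assumption B1 holds with $\mathcal N_p=\mathcal N$. Corollary 1 permits $N$ of order $1/\delta$ in general, and of order $\delta^{-3}$ for a common ratio.

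For (ii), Theorem 2 gives a ring on which recovery of $\mathcal V_\delta$ fails. It has $n_0=O(1/\delta)$ buses in the alternating case, and $n_0=O(\delta^{-3})$ in the lossless case. Join copies of this ring in a chain by lossless bridges with distinct endpoints.

Suppose that some ring has no line meter. Extend each state $\mathbf x$ of that ring to a state $\mathbf T\mathbf x$ of the network, by giving every outside bus the voltage of its nearest bus on the ring. All outside lines then carry zero flow. Thus $\mathbf T$ preserves twins and membership in $\mathcal V_\delta$. Recovery would make $\mathbf T^*\mathbf M_0\mathbf T$ satisfy (10), which Section 10 rules out. So each of the $n/n_0$ rings needs a meter. ∎

## 12. SOCP Relaxation

The second-order cone (SOCP) relaxation replaces $\mathbf X\succeq\mathbf 0$ by positive semidefiniteness of the $2\times2$ blocks on $\mathcal L_f\cup\mathcal L_p$. It recovers $\mathbf v$ if every minimizer agrees with $\mathbf v\mathbf v^*$ on these blocks.

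> **Proposition 1.** Under B1–B3, the SOCP with objective (2) recovers $\mathbf v$ if $\mathcal G_p$ is a forest. On a triangle of identical lossless lines, with only magnitudes and active injections measured, no $\mathbf M_0$ makes it recover all of $\mathcal V_\delta$, for any $\delta>0$.

*Proof.* A circulation on a forest vanishes, so all $w_{st}$ are positive. By (7), every feasible $\mathbf X$ satisfies

$$
\operatorname{Tr}(\mathbf H\mathbf X)=2\sum_{\{s,t\}}w_{st}\Big(1-\operatorname{Re}\frac{X_{st}}{v_s\bar v_t}\Big).
$$

Since $|X_{st}|\le|v_s||v_t|$, this is nonnegative, and it vanishes only if every $X_{st}=v_s\bar v_t$.

On the triangle, averaging as in Section 10 reduces the off-diagonal objective to $-c\sum_i\operatorname{Re}X_{i,i+1}$. Take unit magnitudes and line angles $(\delta,-\delta/2,-\delta/2)$. For small $h$, the entries

$$
X_{i,i+1}=\sqrt{1-(\sin\theta_i+h)^2}+\mathrm j(\sin\theta_i+h)
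$$

are feasible. The derivative of the objective at $h=0$ is $c(\tan\delta-2\tan(\delta/2))$. So the true state is not optimal if $c\ne0$, and it is not the only minimizer if $c=0$. ∎

## 13. Power System State Estimation

Let $f(\boldsymbol\nu)=\sum_j|\nu_j|/\sigma_j$, with weights $\sigma_j>0$. The penalized SDP of [Zhang-Madani-Lavaei'18] is

$$
\min_{\mathbf X\succeq\mathbf 0}\ \operatorname{Tr}(\mathbf M_0\mathbf X)+\rho f\big((z_j-\operatorname{Tr}(\mathbf M_j\mathbf X))_j\big). \tag{14}
$$

Their error bound extends to the new placements, and (3) adds a lower bound on the eigenvalue that it involves.

> **Theorem 3.** Assume B1–B3 and (2). Take $\hat{\boldsymbol\mu}$ and $\mathbf H$ from Theorem 1, and let $\rho\ge\max_j\sigma_j|\hat\mu_j|$. For every minimizer $\mathbf X$ of (14), there is $\beta\ge0$ with
> $$
> \|\mathbf X-\beta\mathbf v\mathbf v^*\|_F^2\le\frac{4\rho f(\boldsymbol\eta)}{\lambda_2(\mathbf H)}\operatorname{Tr}\mathbf X,\qquad
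> \lambda_2(\mathbf H)\ge\Big(1-\frac\Gamma\pi\Big)\frac{\min_k|v_k|^2}{\max_k|v_k|^2}\,\lambda_2(\mathbf L).
> $$
> Here $\lambda_2$ denotes the second smallest eigenvalue, and $\mathbf L$ is the graph Laplacian with weights $|H_{st}|$.

For lossless lines and the objective of Corollary 1, we have $\operatorname{Re}H_{st}=-b_{st}/2$. The weights of $\mathbf L$ may then be replaced by $b_{st}/2$.

*Proof.* The first part follows the argument of [Zhang-Madani-Lavaei'18]. Put $\mathbf E=\mathbf X-\mathbf v\mathbf v^*$. Optimality and the triangle inequality give

$$
\operatorname{Tr}(\mathbf H\mathbf X)=\operatorname{Tr}(\mathbf H\mathbf E)\le\operatorname{Tr}(\mathbf M_0\mathbf E)+\rho\sum_j\frac{|\operatorname{Tr}(\mathbf M_j\mathbf E)|}{\sigma_j}\le2\rho f(\boldsymbol\eta).
$$

Let $T=\operatorname{Tr}\mathbf X$, $a=\mathbf v^*\mathbf X\mathbf v/\|\mathbf v\|^2$ and $\beta=a/\|\mathbf v\|^2$. Then $\lambda_2(\mathbf H)(T-a)\le2\rho f(\boldsymbol\eta)$. The first bound follows from

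$$
\|\mathbf X-\beta\mathbf v\mathbf v^*\|_F^2=\|\mathbf X\|_F^2-a^2\le T^2-a^2\le2T(T-a).
$$

For the second bound, take $\mathbf x\perp\mathbf v$. Put $\xi_k=x_k/v_k$, and let $\xi_0$ be the mean of the $\xi_k$. Then

$$
\|\mathbf x\|^2\le\|\mathbf x-\xi_0\mathbf v\|^2\le\frac{\max_k|v_k|^2}{\lambda_2(\mathbf L)}\sum_{\{s,t\}}|H_{st}||\xi_s-\xi_t|^2 .
$$

Combining this with (3) completes the proof. ∎

## 14. Summary

**Takeaway points**

- Under B1–B3, active injections can replace line meters in the exact recovery theorem and in its error bound.
- With all magnitudes and injections but no line meters, the best worst-case angle range of a fixed linear objective is asymptotic to $(12\pi/n)^{1/3}$ for lossless networks. It is of order $1/n$ for mixed, bounded R/X ratios.
- For bounded degree and treewidth, the corresponding worst-case meter counts are $\Theta(n\delta^3)$ and $\Theta(n\delta)$.

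**Open questions**

- What are the sharp ranges when some voltage magnitudes are unmeasured?
- Can a dense objective improve on $\delta_\kappa(n)$ for a common ratio $\kappa>0$?
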